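# How fine must the decimation grid be? The vote in the decimated Prony method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decimated Prony method (DPM) recovers $n$ spikes from noisy spectral data on $[-\Omega,\Omega]$ by solving $N_\lambda$ small aliased problems and letting their solutions vote in a histogram. It has been proved correct only when all nodes form one cluster. We ask when the vote can elect a node that is not there. For clusters of size $2\le\ell\le n/2$, we show that the number of sub-problems needed for a reliable vote is $N_\lambda=\ell\,\Omega\,n^{o(1)}$. The last factor has an arithmetic origin and cannot be replaced by any power of $\log n$. We also show that DPM misses the min-max rates for every $N_\lambda$, which refutes a conjecture of Katz, Diab and Batenkov as stated. A modification of the same cost attains these rates for any number of clusters with $N_\lambda=\Omega\,n^{o(1)}$.

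## I. Introduction

In sparse super-resolution one estimates the nodes and amplitudes of $f=\sum_{j=1}^n\alpha_j\delta_{x_j}$ from
$$g(\omega)=\sum_{j=1}^n\alpha_j\exp(2\pi\mathrm i x_j\omega)+e(\omega),\qquad |\omega|\le\Omega,\quad |e(\omega)|\le\epsilon. \tag{1}$$
This model underlies line spectral estimation, direction finding and time-of-flight imaging. It is hardest when the minimal separation $\Delta$ is small, so that $\mathrm{SRF}:=1/(\Omega\Delta)$ is large.

Batenkov, Goldman and Yomdin [1] found the min-max rates in this regime by decimation, which keeps only the samples $g(0),g(\lambda),\dots,g((2n-1)\lambda)$. These determine the nodes modulo $1/\lambda$. The DPM of Katz, Diab and Batenkov [2] removes the ambiguity by a vote among $N_\lambda$ values of $\lambda$. They prove it correct for a single cluster and conjecture that $N_\lambda\gtrsim\Omega$ suffices in general.

With several clusters, distant nodes can collide modulo $1/\lambda$. The accuracy theorem for Prony's method [3] gives the min-max rates for sub-problems without such collisions. Cuyt and Lee [4] disentangle collisions with additional shifted samples, and VEXPA [5] validates sub-sampled solutions by clustering. Diab [6] replaces the vote by a singular value test, with a noiseless analysis and numerical evidence. To our knowledge, the effect of collisions on the vote has not been analyzed.

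We show that a collision frees a root of the Prony polynomial, and that the noise can direct that root to a false bin. We bound the number of such votes from above and below, which determines the required $N_\lambda$ up to a factor $n^{o(1)}$ (Sect. III). We then disprove the conjecture of [2] and prove it for a modified algorithm. All proofs are in the Appendix.

## II. Towards a reliable vote

Throughout, $n\ge2$, $\Omega\ge1$ and $\tau\ge1$. We write $\|t\|$ for the distance from $t$ to $\mathbb Z$.

**Definition 1.** The class $U_\ell$ consists of signals with $|\alpha_j|\ge1$ whose nodes lie in $[-\frac12+\Delta,\frac12-\Delta]$ and are at least $\Delta$ apart. The nodes are partitioned into **clusters** of at most $\ell$ nodes and diameter at most $\tau\Delta$. Nodes of different clusters are at least $1/\Omega$ apart. The size of the cluster of $x_j$ is $\ell_j$.

Our benchmark, for $\epsilon\lesssim\mathrm{SRF}^{1-2\ell}$, is
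$$|\tilde x_j-x_j|\lesssim\mathrm{SRF}^{2\ell_j-2}\frac{\epsilon}{\Omega},\qquad
|\tilde\alpha_j-\alpha_j|\lesssim\begin{cases}\mathrm{SRF}^{2\ell_j-1}\epsilon,&\ell_j>1,\\ \epsilon,&\ell_j=1.\end{cases} \tag{2}$$
These are the min-max rates for one cluster together with well-separated singletons [1].

**Algorithm 1 (Prony's method at $\lambda$).** Put $m_k=g(k\lambda)$ for $0\le k<2n$.

1. Find a monic $q(z)=\sum_{k=0}^nq_kz^k$ minimizing $\sum_{i=0}^{n-1}|\sum_kq_km_{i+k}|^2$.
2. Compute its roots $\tilde z_1,\dots,\tilde z_n$.
3. Solve $\sum_j\tilde\alpha_j\tilde z_j^k=m_k$, $0\le k<n$, by least squares.

Our results hold for any choice of minimizers.

DPM runs Algorithm 1 on a uniform grid $G$ of $N_\lambda=M+1$ points in $[\frac{\Omega}{4n-2},\frac{\Omega}{2n-1}]$. That is,
$$G=\{k\eta:M\le k\le2M\},\qquad \eta=\frac{\Omega}{(4n-2)M}. \tag{3}$$
Each root $\tilde z$ casts a **vote** at every $t\in[-\frac12,\frac12]$ with $2\pi\lambda t\equiv\operatorname{Arg}\tilde z\pmod{2\pi}$. Votes are collected in $N_b=\lceil3/\Delta\rceil$ equal bins, and the $n$ fullest bins are elected. DPM takes the largest $\lambda^*\in G$ that votes for all elected bins, and stops if there is none. It computes its output from these bins and the samples at $\lambda^*$.

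The grid (3) has resonances. If $\eta(x_i-x_j)$ is a fraction with denominator $v$, then $x_i$ and $x_j$ collide at every $v$-th point of $G$. The vote therefore depends on how many differences with small denominators $n$ points in a short interval can have.

## III. The size of the decimation grid

Fix $0<a\le1/10$ and put $I_j=[x_j-a\Delta,x_j+a\Delta]$. Below, "large" means exceeding a constant that depends only on $n,\tau,a$. The constant $c>0$ and the constants in (2) depend on the same parameters.

**Theorem 1.** There is a function $K(n)\le4n$ with
$$\log K(n)=O\!\left(\frac{\log n\,\log\log\log n}{\log\log n}\right) \tag{4}$$
and the following property. Let $f\in U_\ell$, let $\mathrm{SRF}$ and $N_\lambda$ be large, and let $\epsilon\le c\,\mathrm{SRF}^{1-2\ell}$. If $N_\lambda\ge\ell K(n)\Omega$, then every $I_j$ receives more than $\frac34N_\lambda$ votes, and every bin disjoint from all $I_j$ receives fewer than $\frac14N_\lambda$.

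The genericity assumption of [2] says that each $I_j$ lies in one bin. Under it, Theorem 1 shows that exactly the true bins are elected. The next result shows that the bound on $N_\lambda$ is nearly sharp.

**Theorem 2.** There are an absolute constant $n_0$ and a function $\kappa_1(n)=4^{(1+o(1))\log n/\log\log n}$ with the following property. Let $n\ge n_0$, $2\le\ell\le n/2$ and $\tau=n$. Let $\mathrm{SRF}$ and $N_\lambda$ be large, with
$$N_\lambda\le\max\{10^{-4}\ell,\ \kappa_1(n)\}\,\Omega .$$
Then there are $f\in U_\ell$ and noise of size $\epsilon\le(2\pi n/\mathrm{SRF})^{2\ell}$ for which a bin at distance at least $\Delta$ from every node receives more votes than the whole $\Delta$-neighborhood of some node. The signal has one cluster of size $\ell$, and its other nodes are singletons.

This noise is below the min-max threshold by a factor of order $\mathrm{SRF}$. Together, the two theorems give the critical grid size $\ell\,\Omega\,n^{o(1)}$.

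A correct vote still does not make DPM accurate, because a $\lambda$ can vote for all true bins while two nodes nearly collide.

**Theorem 3.** Let $2\le\ell\le n-2$ and $\tau=n$. Fix large $\Omega$ and $\mathrm{SRF}$, and any $N_\lambda\ge2$. For every $\epsilon>0$ there are $f\in U_\ell$ and noise of size at most $\epsilon$ for which DPM stops without output, misses a node by at least $\Delta/(32n)$, or misses an amplitude by at least $1$. The signal has one cluster of size $\ell$, singletons otherwise, and amplitudes in $[1,3]$. Its nodes are at least $\Delta/(32n)$ from all bin edges.

Thus no choice of $N_\lambda$ makes DPM satisfy (2), contrary to the conjecture in [2, Remark 2]. The following variant does satisfy it.

**Algorithm 2 (modified DPM).**

1. Run Algorithm 1 for all $\lambda\in G$. Count at most one vote per $\lambda$ in each bin.
2. Mark the bins with more than $N_\lambda/4$ votes and merge adjacent marked bins. Let $b_1,\dots,b_n$ be the centers of the resulting blocks.
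3. Choose $\lambda^*\in G$ maximizing $\min\{\|\lambda(b_i-b_j)\|:|b_i-b_j|\ge1/(2\Omega)\}$. If there are no such pairs, choose any $\lambda^*$.
4. Let $\tilde x_j$ be the vote of $\lambda^*$ nearest to $b_j$. Let $\tilde\alpha_j$ be the amplitude that Algorithm 1 gave to the corresponding root.

**Theorem 4.** Let $f\in U_\ell$, let $\mathrm{SRF}$ and $N_\lambda$ be large, and let $\epsilon\le c\,\mathrm{SRF}^{1-2\ell}$. If $N_\lambda\ge K(n)\Omega$, then Algorithm 2 finds exactly $n$ blocks and satisfies (2).

*Remark 1.* Theorem 4 needs no assumption on bin edges. Capping the votes removes the factor $\ell$, which the original vote cannot avoid by Theorem 2. For fixed $n$, step 3 costs $O(N_\lambda)$, so the total cost remains $O(N_\lambda\Omega+N_b)$, as in [2].

## IV. Discussion

Our bounds do not match exactly. For fixed $\ell\ge 2$, the logarithm of the critical ratio $N_\lambda/\Omega$ is determined only up to a factor $O(\log\log\log n)$. Theorem 2 also requires large $n$, and the counterexamples use worst-case signals and noise, so they do not contradict the experiments in [2]. The behavior of the vote under random noise remains open.

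## Appendix

Put $h=\Omega\Delta$ and $\beta=n^{-10n}$, and assume $M\ge1/\beta$. Choose a node $y_Z$ in each cluster $Z$. Two clusters **collide** at $\lambda$ if $\|\lambda(y_Z-y_{Z'})\|\le\beta$. A cluster that collides with no other is **free**. Let $\nu(\lambda)$ be the number of colliding pairs, and $\bar\nu$ its average over $G$.

We use the prime number theorem and two standard estimates [7]: an integer $N$ has $O(\log N/\log\log N)$ distinct prime factors, and Euler's function satisfies $N/\varphi(N)=O(\log\log N)$.

### A. Counting collisions

**Proposition 5.** Let $p(\theta)$ be the fraction of integers $k\in[M,2M]$ with $\|k\theta\|\le\beta$. Either $p(\theta)\le10\beta$, or there is a reduced fraction $u/v$ with $|\theta-u/v|\le\beta/M$ and $p(\theta)\le1/v+\beta$. In particular,
$$p(\eta t)\le\eta+10\beta\qquad\text{for }1/(2\Omega)\le|t|\le1. \tag{5}$$

*Proof.* Consider the integer points $(k,m)$ with $M\le k\le2M$ and $|k\theta-m|\le\beta$, and assume there is at least one. If they all lie on a line $m/k=u/v$, then $|\theta-u/v|\le\beta/M$ and $v\mid k$ for each of them. This is the second alternative.

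Otherwise, together with the origin they span a nondegenerate lattice polygon of area at most $4M\beta$. By Pick's theorem there are at most $8M\beta+2$ of them.

For $\theta=\eta t$ as in (5), we have $|\theta|\ge1/(8nM)>\beta/M$. In the second alternative this forces $u\ne0$, so $1/v\le\eta+\beta$. ∎

The main arithmetic estimate is the following. Write $\operatorname{den}x$ for the reduced denominator of $x$.

**Proposition 6.** For $n\ge100$ there is $K_0(n)\ge1$, satisfying the bound (4), such that every set $A$ of at most $n$ rationals in an interval of length $\delta$ obeys
$$\sum_{\substack{\{x,y\}\subset A,\ x\neq y\\ \operatorname{den}(x-y)\le n^4}}\frac1{\operatorname{den}(x-y)}\le K_0(n)\,|A|\,\delta .$$

*Proof.* Regard the pairs in the sum as edges of a graph, with the summands as weights.

*Step 1: edges to smaller denominators.* Fix $x=u/b$ and consider its neighbors $y=v/d$ with $d\le b$, all fractions being reduced. Put $H=ud-bv$ and $\gamma=\gcd(H,bd)$, so that $\operatorname{den}(x-y)=bd/\gamma$.

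Since $\gcd(H,b)=\gcd(H,d)=\gcd(b,d)$, we have $\gamma\mid b^2$. Also $b\le d\operatorname{den}(x-y)$, so
$$b^2/\gamma=(b/d)\operatorname{den}(x-y)\le n^8 .$$
Thus $\gamma$ is determined by a divisor of $b^2$ not exceeding $n^8$.

Fix $\gamma$ and a dyadic range $D\le d<2D$ with $D\le b$, and suppose $J\ge1$ neighbors have these data. Their vectors $(v,d)$ are pairwise non-parallel. They lie in the lattice $\{\gamma\mid ud-bv\}$, which has index $\gamma$. They also lie in the triangle $0\le d\le2D$, $|v-dx|\le\delta d$, which has area $4\delta D^2$.

Order the vectors by slope. Consecutive ones form with the origin $J-1$ non-overlapping triangles of area at least $\gamma/2$, so $J-1\le8\delta D^2/\gamma$. Each weight is at most $\gamma/(bD)$, and also at most $|x-y|\le\delta$. These edges therefore weigh at most $\delta+8\delta D/b\le9\delta$ in total.

Let $k=\lceil\log\log n\rceil$. Let $T$ be the maximum, over $b\le n^{4k}$, of the number of divisors of $b^2$ not exceeding $n^8$. Charging each edge to an endpoint of larger denominator shows the following. If all points of a set $A'$ in an interval of length $\delta$ have denominators at most $n^{4k}$, then its edges weigh at most
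$$9T(1+4k\log_2n)\,|A'|\,\delta. \tag{6}$$

*Step 2: reduction to small denominators.* We use the ball-growing argument of Awerbuch [8]. Take a non-isolated vertex, and let $W_r$ be the weight of the edges inside the graph ball of radius $r$ around it. Since $n^{-4}\le W_1$ and $W_{k+1}\le n^2$, some $1\le r\le k$ has $W_{r+1}\le n^{6/k}W_r$.

After translating the center to $0$, every point of the ball of radius $r$ has denominator at most $n^{4k}$. Hence (6) bounds $W_r$. Deleting this ball removes weight at most $W_{r+1}$. Repeating until no edges remain proves the inequality with
$$K_0=9n^{6/k}\,T\,(1+4k\log_2n).$$

*Step 3: the size of $T$.* There is an integer $m\asymp\log n/\log\log n$ such that integers up to $n^8$ have at most $m$ distinct prime factors, and $b$ has at most $km$. The primes of a divisor can be chosen in at most $(3k)^m$ ways. Their exponents sum to at most $8\log_2n$, so they can be chosen in at most $\max_{i\le m}\binom{\lfloor8\log_2n\rfloor}{i}\le(O(k))^m$ ways. Thus $\log T=O(m\log k)$, which gives (4). ∎

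Define $K(n)=4n$ for $n<100$, and $K(n)=\min\{4n,40K_0(n)\}$ otherwise.

**Proposition 7.** If $1\le s\le n$ and $N_\lambda\ge sK(n)\Omega$, then
$$3s\bar\nu+n(\eta+10\beta)<\tfrac14. \tag{7}$$

*Proof.* By (3), $sn\eta\le0.34/K(n)$. If $K(n)=4n$, then (5) gives $\bar\nu\le\binom n2(\eta+10\beta)$, and the left side of (7) is below $0.18$.

Now let $n\ge100$ and $K=40K_0$. Join $Z$ and $Z'$ when the second alternative of Proposition 5 holds for $\eta(y_Z-y_{Z'})$ with $v\le n^4$. In each connected component choose a spanning tree. Assign rationals $r_Z$ whose differences along tree edges are the corresponding fractions $u/v$. Within the component,
$$|r_Z-r_{Z'}-\eta(y_Z-y_{Z'})|\le(n-1)\beta/M .$$
Since $\eta|y_Z-y_{Z'}|\ge\eta/\Omega>n\beta/M$, the $r_Z$ are distinct and lie in an interval of length $2\eta$.

For an edge outside the tree, $r_Z-r_{Z'}-u/v$ has denominator at most $n^{4n}$ and modulus at most $n\beta/M<n^{-4n}$. It therefore vanishes. Applying Proposition 6 to each component, and Proposition 5 to all pairs, gives
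$$\bar\nu\le2\eta nK_0+\tbinom n2(n^{-4}+10\beta).$$
The left side of (7) is then below $0.1$. ∎

### B. Prony's method in the presence of collisions

Part (i) below limits the damage that a collision can do. Part (ii) is the accuracy theorem of [3], with a short proof for our setting.

**Proposition 8.** There is $c>0$ such that the following hold for $f\in U_\ell$, $\lambda\in G$, $h\le c$ and $\epsilon\le ch^{2\ell-1}$.

(i) For each free cluster $Z$, the disc $D_Z$ of radius $\beta/4$ around $\exp(2\pi\mathrm i\lambda y_Z)$ contains at least $|Z|$ roots of $q$, counted with multiplicity.

(ii) If all clusters are free, the roots can be numbered so that (2) holds, where $\tilde x_j$ is the vote of $\tilde z_j$ nearest to $x_j$.

The same holds with $\beta/2$ in place of $\beta$.

*Proof.* Constants $C$ depend only on $n,\tau,\beta$, and $|p|_1$ denotes the $\ell^1$ norm of the coefficients of $p$. Put $w_j=\exp(2\pi\mathrm i\lambda x_j)$. Within a cluster, $h/n\le|w_j-w_l|\le2\pi\tau h$. The points $w_j$ of a free cluster are at least $2\beta$ from all others.

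(i) The polynomial $\prod_j(z-w_j)$ has residual at most $C\epsilon$ in Algorithm 1, and hence so does $q$. Since $|q|_1\ge1$, the polynomial $p=q/|q|_1$ satisfies
$$\Big|\sum_j\alpha_jp(w_j)w_j^i\Big|\le C\epsilon,\qquad0\le i<n.$$
Combining these inequalities with the coefficients of $\prod_{l\ne j}(z-w_l)$ gives $|p(w_j)|\prod_{l\ne j}|w_j-w_l|\le C\epsilon$. For $j$ in a free cluster $Z$, this yields
$$|p(w_j)|\le C\epsilon h^{1-|Z|}\le Cc\,h^{|Z|}. \tag{8}$$

Write $p=P_Zp_1+r$, where $P_Z=\prod_{j\in Z}(z-w_j)$ and $\deg r<|Z|$. Lagrange interpolation and (8) give $|r|_1\le Cch$. Hence $|p_1|_1\ge1/C$.

Some circle concentric with $D_Z$, of radius in $[\beta/8,\beta/4]$, stays at least $\beta/(16n)$ from every root of $p_1$. On it, $|P_Zp_1|\ge1/C>|r|$ for small $c$. Rouché's theorem proves (i).

(ii) The discs are disjoint, so each contains exactly $|Z|$ roots. In particular, every minimizer has $|q|_1\le C$. The Hankel matrix $(m_{i+k})_{i,k<n}$ is therefore invertible, since otherwise the minimizers would be unbounded. Thus the residual is zero.

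Let $q_Z$ be the monic factor of $q$ with roots in $D_Z$. By (8), $|q_Z(w_j)|\le Cch^{|Z|}$ for $j\in Z$, so
$$\frac{q_Z(z)}{P_Z(z)}=1+\sum_{j\in Z}\frac{\rho_j}{z-w_j},\qquad|\rho_j|\le Cch.$$
By Rouché's theorem, each disc $|z-w_j|<h/(4n)$ contains exactly one root $\tilde z_j$.

The roots are distinct and the residual vanishes, so $\sum_j\tilde\alpha_j\tilde z_j^k=m_k$ for all $k<2n$. Consequently,
$$\Big|\sum_l\alpha_lP(w_l)-\sum_l\tilde\alpha_lP(\tilde z_l)\Big|\le|P|_1\epsilon\qquad(\deg P<2n). \tag{9}$$

Let $P_j=\prod_{l\ne j}(z-w_l)(z-\tilde z_l)$. Its modulus at $w_j$ and at $\tilde z_j$ is at least $h^{2\ell_j-2}/C$. Taking $P=(z-\tilde z_j)P_j$ in (9) gives
$$|\alpha_j|\,|w_j-\tilde z_j|\le C\epsilon h^{2-2\ell_j}.$$
As $\lambda\asymp\Omega$, this is the node bound. Taking $P=P_j$ gives
$$|\tilde\alpha_j-\alpha_j|\le|\alpha_j|\left|\frac{P_j(w_j)}{P_j(\tilde z_j)}-1\right|+C\epsilon h^{2-2\ell_j}.$$
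The ratio differs from $1$ by at most $C|w_j-\tilde z_j|/h$, and by at most $C|w_j-\tilde z_j|$ if $\ell_j=1$. This gives the amplitude bound. ∎

### C. The upper bounds

*Proof of Theorem 1.* Decrease $c$ so that the node errors in Proposition 8(ii) are at most $a\Delta$. Every $\lambda$ with $\nu(\lambda)=0$ then votes in every $I_j$. By (7), these $\lambda$ make up more than $3/4$ of $G$.

Let $B$ be a bin disjoint from all $I_j$, with center $\xi$. A root votes at most once in $B$. At each $\lambda$, assign to every free cluster $Z$ exactly $|Z|$ roots in $D_Z$. The votes in $B$ come from three sources.

- *Unassigned roots.* There are at most $2\ell\nu(\lambda)$ of them.
- *Roots assigned to a cluster with $|\xi-y_Z|\ge1/(2\Omega)$.* Such a root votes in $B$ only if $\|\lambda(\xi-y_Z)\|\le\beta$. By (5), these roots cast at most $n(\eta+10\beta)N_\lambda$ votes in $B$ altogether.
- *Roots assigned to a cluster with $|\xi-y_Z|<1/(2\Omega)$.* There is at most one such cluster. If $\nu(\lambda)=0$, each of its roots votes in some $I_j$ with $j\in Z$. The other votes of that root are at least $1/\lambda\ge3/\Omega$ away, so none falls in $B$. This source contributes at most $\ell\nu(\lambda)$ votes at $\lambda$.

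The total is at most $[3\ell\bar\nu+n(\eta+10\beta)]N_\lambda$. This is below $N_\lambda/4$ by (7) with $s=\ell$. ∎

*Proof of Theorem 4.* Take $a=1/10$ and apply (7) with $s=1$. With capped votes, a bin disjoint from all $I_j$ receives at most $[\bar\nu+n(\eta+10\beta)]N_\lambda$ votes, so it is not marked. Each $I_j$ meets at most two bins, and one of them receives more than $\frac38N_\lambda$ votes.

Distinct $I_j$ are more than $2\Delta/3$ apart, so their bins are not adjacent. There are thus exactly $n$ blocks, and $|b_j-x_j|\le0.27\Delta$.

For small $h$, the pairs used in step 3 are exactly those from different clusters. The minimum in that step differs from $\min_{Z\ne Z'}\|\lambda(y_Z-y_{Z'})\|$ by at most $2(\tau+1)h<\beta/4$. Some $\lambda$ has no collisions, so $\lambda^*$ has none at level $\beta/2$. Hence Proposition 8(ii) applies to $\lambda^*$.

The vote approximating $x_j$ is within $0.37\Delta$ of $b_j$. Those approximating other nodes are at least $0.63\Delta$ away. All remaining votes are at least $\beta/(4\Omega)>\Delta$ away. Step 4 therefore selects the correct root. ∎

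### D. The lower bounds

We use one fact about Algorithm 1.

**(F)** Suppose $m_k=\sum_{i\le s}\gamma_i\zeta_i^k$ with $s\le n$, distinct $\zeta_i$ and nonzero $\gamma_i$. Then every $\zeta_i$ is a root of $q$.

Indeed, zero residual is attainable, so $\sum_i\gamma_iq(\zeta_i)\zeta_i^k=0$ for $k<n$. This Vandermonde system forces $q(\zeta_i)=0$.

*Proof of Theorem 2.* Let $L_0$ be the largest product of the first few primes that does not exceed $n^2/16$. Put
$$S=\sum_{r\mid L_0,\ r\le\sqrt{L_0}}\varphi(r),\qquad\kappa_1=\frac{S}{1000n}.$$
By the prime number theorem, $L_0\ge n^2/O(\log n)$, and $L_0$ has $4^{(1+o(1))\log n/\log\log n}$ divisors.

For a uniformly random divisor $r$, the variable $\log r$ is symmetric about $\frac12\log L_0$ with variance $\sigma^2=O(\log n\log\log n)$. By Chebyshev's inequality, at least $3/8$ of the divisors lie in $[\exp(-2\sigma)\sqrt{L_0},\sqrt{L_0}]$. Hence $\kappa_1$ has the stated size.

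*Common setup.* Put $\kappa=\max\{\kappa_1,10^{-4}\ell\}$, $Q=\lceil16n\kappa\rceil$ and $m=n-\ell$. Place the cluster at $\frac14+j\Delta$ for $0\le j<\ell$, and let $B$ be a bin inside $[\frac14-2\Delta,\frac14-\Delta]$.

Place $m$ singletons at $r_j/\eta-\frac14$. Here the $r_j\in[0,1/Q]$ are distinct rationals, chosen below, whose common denominator $L$ is bounded in terms of $n$. Since $1/\eta\le4n\kappa$, the singletons lie in $[-\frac14,0]$. For large $N_\lambda$ they are at least $1/\Omega$ from each other and from the cluster.

Give the singletons amplitude $\mathrm i$. All other amplitudes will be real, so no collision can cancel a spike in $B$.

For large $N_\lambda$, each residue class modulo $L$ has frequency within $1\%$ of $1/L$ in $[M,2M]$. For $h<1/(2L)$, a root at $\lambda=k\eta$ can vote within $\Delta$ of two singletons only if $k(r_i-r_j)\in\mathbb Z$.

*Case 1: $\kappa=\kappa_1$.* Let $L$ be the least multiple of $L_0$ that is at least $nQ$, so $16n^2\le L\le34\kappa n^2$. Take $r_j=j/L$ for $0\le j<m$, and give the cluster nodes amplitude $1$. Let the noise be the Fourier transform of $\lfloor n/4\rfloor$ distinct spikes in $B$ with arbitrarily small positive amplitudes.

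For $\lambda=k\eta$, put $r=L/\gcd(k,L)$. Each value $r\mid L$ occurs for $\varphi(r)$ residues $k$. The singletons fold onto at most $r$ points, with at most $\lceil m/r\rceil$ on each.

If $r\le n/4$, the folded data have at most $n/4+\ell+n/4\le n$ nodes. By (F), $B$ then receives at least $\lfloor n/4\rfloor$ votes. Its total is therefore at least
$$0.99\lfloor n/4\rfloor\frac SL\,N_\lambda>5N_\lambda .$$

On the other hand, the $\Delta$-neighborhoods of the singletons together receive at most $n(1+m/r)$ votes from each $\lambda$. Since $L$ has at most $2\sqrt L$ divisors, the mean of $1/r$ over residues is at most $2/\sqrt L\le1/(2n)$. As $m\ge n/2$, one of these neighborhoods receives fewer than $4N_\lambda$ votes.

*Case 2: $\kappa=10^{-4}\ell>\kappa_1$.* Put $t=\lfloor m/2\rfloor\ge n/5$. Since $\kappa_1/\log n\to\infty$, there are distinct primes $v_1,\dots,v_t\in[2Q,4Q]$. Choose a prime $P\in[4nQ,8nQ]$. Take the rationals $i/P$ and $i/P+1/v_i$ for $1\le i\le t$, together with $0$ if $m$ is odd.

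Two singletons merge whenever some $v_i$ divides $k$. By Bonferroni's inequality, this happens on a fraction of $G$ that is at least
$$0.99\left(\frac{t}{4Q}-\frac{t^2}{8Q^2}\right)\ge\frac1{425\kappa}.$$

We build the noise from a divided difference, a standard device in super-resolution lower bounds (cf. [9]). Choose $\ell+1$ distinct points in $B$. Let $\mathcal D$ be $(n\Delta)^{2\ell}$ times the divided difference on these points and the $\ell$ cluster nodes. Its coefficients are real and have modulus at least $1$. Use those at the cluster nodes as the true amplitudes, and set
$$e(\omega)=-\mathcal D\big[x\mapsto\exp(2\pi\mathrm i\omega x)\big].$$
The Hermite–Genocchi formula gives $|e(\omega)|\le(2\pi nh)^{2\ell}$.

Now $g$ is the transform of $n+1$ spikes: the singletons and the $\ell+1$ points in $B$. Whenever two singletons merge, (F) gives $B$ at least $\ell+1$ votes. Its total is at least $(\ell+1)N_\lambda/(425\kappa)>20N_\lambda$.

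The $t$ singletons with rationals $i/P$ remain distinct after folding unless $P\mid k$. The $\Delta$-neighborhood of one of them therefore receives at most $(n/t)(1+1.01\,t/P)N_\lambda<6N_\lambda$ votes. ∎

*Proof of Theorem 3.* Let $\lambda_+=\Omega/(2n-1)=\max G$. Take a configuration with one cluster of size $\ell$ and singletons otherwise, two of which are $x$ and $x+1/\lambda_+$.

Translate it so that every node is at least $\Delta/(16n)$ from the bin edges. This is possible because the excluded translations cover at most half of a bin width. Then move the second singleton to $x'=x+1/\lambda_++\delta$, where
$$0<\delta\le\min\{\Delta/(32n),\ \epsilon/(2\pi\Omega)\}.$$

Let $f^0$, $f^+$ and $f^-$ have amplitudes $(2,2)$, $(3,1)$ and $(1,3)$ at $(x,x')$, and amplitude $1$ elsewhere. At the frequencies $k\lambda_+$ with $0\le k<2n$, the transforms of $f^\pm$ differ from that of $f^0$ by at most $2\pi\Omega\delta\le\epsilon$. For each of $f^\pm$, choose the noise to cancel this difference at those frequencies and to vanish elsewhere. By (F), $\lambda_+$ votes for every true bin in both cases.

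Suppose that for one of $f^\pm$ some true bin is not elected. Then DPM stops or returns no estimate in that bin, and so misses its node by at least $\Delta/(32n)$.

Otherwise $\lambda^*=\lambda_+$ for both signals. The elected bins and the samples at $\lambda^*$ then coincide, and so do the outputs. The two true amplitudes at $x$ differ by $2$, so one of them is missed by at least $1$. ∎
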